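# A Short Proof of the Speed-up of Multiresolution Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training from coarse to fine grids is a standard way to reduce the cost of spatial models. Park et al. (2020) state that when gradient descent contracts by a factor $\gamma$, Multiresolution Tensor Learning (`MRTL`) reaches error $\epsilon$ faster than fixed-resolution learning by a factor of $\log\frac{1}{(1-\gamma)\epsilon}$. Their argument, like the classical multigrid one, analyzes each resolution and each transition between resolutions. We give a proof that treats the whole run as one sequence. A triangle inequality shows that every step contracts the error, and a geometric series then bounds the cost. The discretization needs to be accurate at only one point. We also prove a matching lower bound for fixed-resolution learning.

## 1. Introduction

Spatial models in sports and climate science need fine grids, on which every gradient step is expensive. `MRTL` (Zheng et al., 2018; Park et al., 2020) begins on a coarse grid and refines it during training. Its main guarantee is a logarithmic speed-up over training on the finest grid alone (Park et al., 2020, Theorem 5.5, restated as Theorem A.3).

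The work in the existing proof lies in the changes of resolution. After a separate analysis of fixed-resolution training, that proof compares each discretized operator with the exact one, controls the warm starts, bounds the number of iterations at each resolution, and sums over resolutions.

Our proof rests on two observations. First, `MRTL` steps on a grid only while its error dominates the error caused by that grid. Every step therefore contracts the distance to *the same* optimum. Second, `MRTL` enters a grid only after meeting the previous tolerance. Every step therefore costs at most a constant divided by the current error. Read backward from the last step, the costs are bounded by a geometric series.

To summarize, this paper:

- proves the speed-up theorem, including its dependence on $\gamma$, without per-resolution optima, warm-start estimates or per-resolution iteration counts;
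- replaces the original operator estimate by a condition at one point, which we verify for grid models;
- shows that fixed-resolution learning does pay the logarithm, whereas the original proof compares two upper bounds;
- covers both stopping rules in the original analysis with the same cost argument.

## 2. Related Work

**Multiresolution Methods.** The analysis of Park et al. (2020) follows Zheng et al. (2018). Its structure goes back to the one-way multigrid algorithm of Chow & Tsitsiklis (1991). The shortest earlier route to the theorem that we know is the textbook argument for nested iteration (Hackbusch, 1985). It introduces the optimum of every grid, bounds the distance between consecutive optima, chooses a number of steps per grid, inducts over grids, and sums the work. That argument is already short. Ours keeps one summation and replaces the other steps by one inequality. Richardson et al. (2025) give a grid-by-grid analysis for Lipschitz solutions, with explicit interpolation errors.

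**Adaptive Finite Elements.** The closest precedent for our method is Gantner et al. (2021); see also Bringmann et al. (2023). They prove linear convergence of a quasi-error along the full sequence of solver steps and mesh refinements, and obtain the total cost from a geometric series. That principle is theirs. In their setting, linear convergence is a substantial theorem. Our point is that for `MRTL` it takes one line and gives the required dependence on $\gamma$.

**Inexact Gradients.** Improving gradient accuracy as the iterates converge is a familiar way to keep a linear rate at low cost (Byrd et al., 2012; Friedlander & Schmidt, 2012). Our Lemma 5.1 is a relative-error estimate of this kind. Paing & Jacot (2026, Proposition 6) remove a similar logarithm with a prescribed accuracy schedule in continuous time. None of these results is invoked in our proofs.

## 3. Tensor Models for Spatial Data

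### 3.1 Resolutions and Cost

We use the deterministic model in which the theorem was stated. Weights are functions on the spatial domain and lie in a Hilbert space $H$. Resolution $r\ge1$ has mesh width $h_r=2^{-r}$ and a nonzero finite-dimensional weight space $V_r$, with $V_1\subset V_2\subset\cdots\subset H$. We write $\Pi_r$ for the orthogonal projection onto $V_r$ and set $h_0=1$.

Exact gradient descent is $F=I-\eta\nabla f$, with fixed point $\mathbf w_\star$. Its discretization at resolution $r$ is a map $F_r:H\to V_r$. All these maps are contractions with factor $\gamma\in(0,1)$. For a tensor model of order $p$ and rank $K$, one step at resolution $r$ costs

$$c_r=Kp/h_r$$

units. As in the original analysis, only gradient steps are charged.

Park et al. write the mesh width as $D_r$ in their complexity proof and as $r$ in their termination criterion. Zheng et al. (2018) make this meaning explicit.

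### 3.2 Consistency

Some hypothesis must connect $F_r$ to $F$. Otherwise the $F_r$ could converge to points unrelated to $\mathbf w_\star$.

**Definition 3.1 (Consistency).** A problem is *$B$-consistent* if, for every $r$,

$$\|\mathbf w_\star\|\le\frac{B}{1-\gamma},\qquad \|F_r(\mathbf w_\star)-\mathbf w_\star\|\le\frac{Bh_r}{1-\gamma}.\tag{1}$$

This asks for less than the original analysis, which takes as given that

$$\|F(0)\|\le 2C,\qquad \|F(\mathbf w)-F_r(\mathbf w)\|\le(C_1+\gamma C_2\|\mathbf w\|)\,h_r,\tag{2}$$

attributing the second bound to Nash (2000). Indeed, (2) gives $\|\mathbf w_\star\|\le 2C+\gamma\|\mathbf w_\star\|$. Setting $\mathbf w=\mathbf w_\star$ then gives (1) with $B=\max\{2C,\ C_1+2CC_2\}$.

For grid models, (1) can be checked directly. Let $H=L^2([0,1];\mathbb R^m)$, and let $V_r$ consist of the functions that are constant on dyadic cells of width $h_r$. Gradient descent on $V_r$ is $F_r=\Pi_rF$, which is a $\gamma$-contraction. Since $\Pi_r$ averages over cells,

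$$\|F_r(\mathbf w_\star)-\mathbf w_\star\|=\|\Pi_r\mathbf w_\star-\mathbf w_\star\|\le \operatorname{Lip}(\mathbf w_\star)\,h_r .$$

So every Lipschitz optimum satisfies (1), with $B=(1-\gamma)\max\{\|\mathbf w_\star\|,\operatorname{Lip}(\mathbf w_\star)\}$.

## 4. Multiresolution Tensor Learning

We number the iterates by a single counter $t$ that is never reset. The estimation error is $e_t=\|\mathbf w_t-\mathbf w_\star\|$.

> **Algorithm 1:** `MRTL`
>
> 1. Set $\mathbf w_0=0$ and $t=0$.
> 2. For $r=1,\dots,R$: while $e_t>\epsilon_r$, set $\mathbf w_{t+1}=F_r(\mathbf w_t)$ and increase $t$ by one.
> 3. Return $\mathbf w_t$.

*Fixed-resolution learning* is the same algorithm with line 2 run only for $r=R$.

**When to finegrain.** The tolerance is the one in the original theorem:

$$\epsilon_r=\frac{C_0h_r}{(1-\gamma)^2}.$$

Here $C_0$ is any constant greater than $B$, so that the tolerance exceeds the error caused by discretization. Given a target $0<\epsilon\le B/2$, let $R$ be the first resolution with $\epsilon_R\le\epsilon$. Then $\epsilon/2<\epsilon_R\le\epsilon$, and

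$$\frac{C_0Kp}{(1-\gamma)^2\epsilon}\le c_R<\frac{2C_0Kp}{(1-\gamma)^2\epsilon}.\tag{3}$$

The appendix of Park et al. uses a computable test on the length of the last step instead. Appendix B shows that this is Algorithm 1 with an upper bound in place of $e_t$.

**How to finegrain.** On nested grids, nearest-neighbor interpolation preserves a piecewise constant function, and linear interpolation preserves a piecewise linear one. Finegraining is thus the inclusion $V_r\subset V_{r+1}$ and leaves $\mathbf w_t$ unchanged.

## 5. Theoretical Analysis

All problems in this section are $B$-consistent. The proofs are in Appendix A. Put

$$\theta=\frac{B}{C_0}<1,\qquad q=\gamma+(1-\gamma)\theta,\qquad \Lambda=\log\frac{B}{(1-\gamma)\epsilon},$$

and note that $1-q=(1-\theta)(1-\gamma)$.

### 5.1 Convergence

**Lemma 5.1.** *Every step of either algorithm satisfies $e_{t+1}\le q\,e_t$. In particular, both algorithms terminate with error at most $\epsilon$.*

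### 5.2 Computational Complexity

We first record the cost of the baseline.

**Lemma 5.2.** *Fixed-resolution learning always has cost*

$$\mathcal C_{\rm fixed}\le\frac{(\Lambda+2)\,c_R}{1-q}.$$

*For every $\gamma$ there is a problem with a quadratic loss on which $\mathcal C_{\rm fixed}\ge \Lambda c_R/|\log\gamma|$.*

The main theorem says that `MRTL` avoids the factor $\Lambda$.

**Theorem 5.3 (Speed-up).** *For every $\gamma\in(0,1)$, `MRTL` reaches error $\epsilon$ at cost*

$$\mathcal C_{\tt MRTL}\le\frac{2c_R}{1-q}.$$

*Consequently, with suprema taken over $B$-consistent problems,*

$$\frac{\sup\mathcal C_{\rm fixed}}{\sup\mathcal C_{\tt MRTL}}\ \ge\ \frac{\gamma(1-\theta)}{2}\,\log\frac{B}{(1-\gamma)\epsilon}.$$

To recover the original formulas, use (3) and $1-\gamma\le|\log\gamma|\le(1-\gamma)/\gamma$. For small $\epsilon$, the upper bounds become

$$\mathcal C_{\tt MRTL}=\mathcal O\!\left(\frac{1}{|\log\gamma|}\cdot\frac{Kp}{(1-\gamma)^2\epsilon}\right),\qquad 
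\mathcal C_{\rm fixed}=\mathcal O\!\left(\frac{1}{|\log\gamma|}\cdot\log\frac{1}{(1-\gamma)\epsilon}\cdot\frac{Kp}{(1-\gamma)^2\epsilon}\right).$$

These are the two bounds that Park et al. compare. The constants depend only on $B$, $C_0$ and a positive lower bound for $\gamma$, so they are uniform as $\gamma\to1$.

Two qualifications apply to the original statement as well. The speed-up cannot be uniform as $\gamma\to0$, because the baseline then needs at most one step. It also cannot hold on every individual problem, because both algorithms stop at once when $\mathbf w_\star=0$.

## 6. Conclusion and Future Work

The speed-up of `MRTL` follows because its error decays geometrically while each step costs at most a constant over that error. The cost bound uses dyadic scaling only through $h_{r-1}\le2h_r$. It therefore also holds for arbitrarily gradual refinement, where the costs $c_r$ need not grow geometrically.

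Like the original theorem, our result assumes deterministic contractive steps. We have not treated the separate stochastic convergence theorem of Park et al. Extending the cost bound to minibatch noise and to nonconvex low-rank objectives is a natural next step.

## A. Theoretical Analysis

This appendix contains the entire proof. Appendices B and C are supplements.

### A.1 Convergence Analysis

*Proof of Lemma 5.1.* A step at resolution $r$ is taken only if $e_t>\epsilon_r$. By contraction and (1),

$$e_{t+1}\le\|F_r(\mathbf w_t)-F_r(\mathbf w_\star)\|+\|F_r(\mathbf w_\star)-\mathbf w_\star\|\le\gamma e_t+(1-\gamma)\theta\epsilon_r\le q\,e_t.$$

Since $q<1$, every loop ends. The last one ends with $e_t\le\epsilon_R\le\epsilon$. ∎

### A.2 Computational Complexity Analysis

Suppose a run of either algorithm takes steps $0,\dots,T-1$. The upper bounds are trivial if $T=0$. Otherwise the last step was taken with error above $\epsilon_R$, so Lemma 5.1 gives

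$$\epsilon_R<e_{T-1}\le q^{\,T-1-t}\,e_t\qquad(0\le t<T).\tag{4}$$

*Proof of Lemma 5.2.* At $t=0$, (4) gives $\epsilon/2<q^{T-1}B/(1-\gamma)$. Hence

$$T\le1+\frac{\Lambda+\log2}{|\log q|}\le\frac{\Lambda+2}{1-q},$$

and each step costs $c_R$.

For the lower bound, choose $\mathbf u\in V_1$ with $\|\mathbf u\|=B/(1-\gamma)$. Let $f(\mathbf w)=\frac12\|\mathbf w-\mathbf u\|^2$, $\eta=1-\gamma$ and $F_r=\Pi_rF$. Then $F(\mathbf w)=\mathbf u+\gamma(\mathbf w-\mathbf u)$, condition (1) holds, and $e_t=\gamma^tB/(1-\gamma)$. Reaching error $\epsilon$ takes at least $\Lambda/|\log\gamma|$ steps. ∎

*Proof of Theorem 5.3.* If step $t$ is taken at resolution $r$, then $e_t\le\epsilon_{r-1}=2\epsilon_r$. This holds because the previous tolerance has been met and the error never increases; for $r=1$, use $e_0\le B/(1-\gamma)<\epsilon_0$. The product $c_r\epsilon_r$ does not depend on $r$, so by (4) step $t$ costs

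$$c_r=c_R\,\frac{\epsilon_R}{\epsilon_r}\le2c_R\,\frac{\epsilon_R}{e_t}\le2c_R\,q^{\,T-1-t}.$$

Summing over $t$ gives $\mathcal C_{\tt MRTL}\le2c_R/(1-q)$. For the ratio, divide the lower bound of Lemma 5.2 by this bound and use $|\log\gamma|\le(1-\gamma)/\gamma$. ∎

## B. The Step-Length Criterion

Let $s_t=\|\mathbf w_t-\mathbf w_{t-1}\|$. In their appendix, Park et al. leave resolution $r$ after the first step at that resolution for which

$$s_t\le\frac{C_0'h_r}{\gamma(1-\gamma)}.\tag{5}$$

We allow any $C_0'>0$. For this rule we assume their condition (2) in place of (1), but only for $\mathbf w\in V_r$.

This condition also has a direct check on the grids of Section 3.2. Let $f(\mathbf w)=\mathbb E\,\ell(\langle\mathbf w,\mathbf x\rangle,y)+\frac\lambda2\|\mathbf w\|^2$, where $\|\mathbf x\|\le1$, $\operatorname{Lip}(\mathbf x)\le L$ and $|\partial_z\ell(z,y)|\le a_1+a_2|z|$. For $\mathbf w\in V_r$,

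$$\|F_r(\mathbf w)-F(\mathbf w)\|=\eta\,\big\|\mathbb E[\partial_z\ell\cdot(\mathbf x-\Pi_r\mathbf x)]\big\|\le\eta L(a_1+a_2\|\mathbf w\|)\,h_r.$$

**Proposition B.1.** *Set $M=2C+C_1$, $B=3\max\{2C,\ C_1+C_2M,\ C_0'\}$ and $C_0=B+C_0'$. Under rule (5), both algorithms terminate with error at most $\epsilon$, and*

$$\mathcal C_{\tt MRTL}\le\frac{2c_R}{1-q},\qquad \mathcal C_{\rm fixed}\le\frac{(2\Lambda+2)\,c_R}{1-q}.$$

*Proof.* Let $k_t$ be the mesh width of the step that produced $\mathbf w_t$. Set $k_0=1$ and $\mathbf w_{-1}=0$. Since $\|F_r(0)\|\le M$, induction gives $\|\mathbf w_t\|\le M/(1-\gamma)$. Thus (2) implies

$$\|\mathbf w_t-F(\mathbf w_{t-1})\|\le\frac{Bk_t}{3(1-\gamma)}\qquad(t\ge0).\tag{6}$$

We check that

$$\hat e_t=\frac{\gamma s_t}{1-\gamma}+\frac{Bk_t}{(1-\gamma)^2}$$

can replace $e_t$ in Appendix A.

*It bounds the error.* By (6) and contraction, $e_t\le Bk_t/(1-\gamma)+\gamma(s_t+e_t)$. Rearranging gives $e_t\le\hat e_t$.

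*It obeys the same recursion.* We have

$$s_{t+1}\le\gamma s_t+\frac{B(k_t-k_{t+1})}{1-\gamma}.$$

If $k_{t+1}=k_t$, this is contraction of $F_r$. Otherwise $k_t\ge2k_{t+1}$, so $k_t+k_{t+1}\le3(k_t-k_{t+1})$, and the bound follows from (6) at $t$ and $t+1$ together with contraction of $F$. For a step at resolution $r$, substitution gives

$$\hat e_{t+1}\le\gamma\hat e_t+(1-\gamma)\theta\epsilon_r.$$

*It reproduces the rule.* On entry to resolution $r$, we have $\hat e_t\ge2Bh_r/(1-\gamma)^2>\epsilon_r$, so at least one step is taken. After any step at that resolution, $\hat e_t\le\epsilon_r$ is exactly (5).

Finally, $\hat e_0=B/(1-\gamma)^2<\epsilon_0$. The upper-bound proofs in Appendix A now apply to $\hat e_t$. The only change is in Lemma 5.2, where $\Lambda$ becomes $\log(\hat e_0/\epsilon)\le2\Lambda$. ∎

The lower bound also carries over. With $\|\mathbf u\|=2C/(1-\gamma)$, the quadratic example satisfies (2) on $V_r$. Under any stopping rule it needs at least $\log\frac{2C}{(1-\gamma)\epsilon}\big/|\log\gamma|$ steps to reach error $\epsilon$. Rule (5) therefore has the same logarithmic speed-up.

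## C. Other Fixed Resolutions

The baseline above uses resolution $R$, as in the original theorem. In the worst case, choosing a different resolution does not help it.

**Proposition C.1.** *There is a $B$-consistent problem on which reaching error $\epsilon\le B/2$ from $\mathbf w_0=0$ at any single resolution costs at least*

$$\frac{\Lambda}{|\log\gamma|}\cdot\frac{BKp}{2(1-\gamma)^2\epsilon}.$$

*Proof.* In the example of Lemma 5.2, take $F_r=(1-h_r)\Pi_rF$. This is a $\gamma$-contraction satisfying (1). On $V_r$ it is gradient descent for $(1-h_r)f(\mathbf w)+\frac{h_r}{2\eta}\|\mathbf w\|^2$.

At a fixed mesh width $h$, the iterates are $\mathbf w_t=(1-a_t)\mathbf u$, where

$$a_0=1,\qquad a_{t+1}=h+(1-h)\gamma a_t.$$

Induction gives $a_t\ge\gamma^t$ and $a_t\ge h/(1-\gamma+\gamma h)$. Error at most $\epsilon$ after $T$ steps means $a_T\le\delta$, where $\delta=(1-\gamma)\epsilon/B\le\frac12$.

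The first bound forces $T\ge\Lambda/|\log\gamma|$. The second forces $h\le\delta(1-\gamma)+h/2$, that is, $h\le2(1-\gamma)^2\epsilon/B$. The total cost is $TKp/h$, which proves the claim. ∎
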